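# Lifelong Model Editing without Side Memory: An Exponential Width Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model editor sees only the current weights and the new edit, while lifelong methods such as SimIE also keep a record of past keys. This paper determines when that record can be dropped. We consider one linear layer $W\in\mathbb R^{m\times d}$ with fixed key-value pairs, in exact arithmetic. The editor must depend continuously on the edits and retain all of them exactly after every round. For integer $\ell\ge3$, we prove that $J$ batches of $\ell m$ edits can be absorbed without side memory if and only if $d\ge m(\ell+\ell^2+\dots+\ell^J)$. Given all at once, the same edits need only $d\ge \ell mJ$. For every other batch schedule we determine the required width within a factor of 3. For edits arriving one at a time, the capacity is $\gamma^{-1}\ln(d/m)+O(m)$, where $\gamma^{-1}$ lies between $em$ and $2.74m$. The lower bounds cover all such editors. The upper bounds come from an explicit editor that keeps a partial triangular factorization inside the weights and works for almost every stream. We also find the exact side memory needed to simulate the minimum-norm ideal editor, the exact capacity when an arbitrarily small error is tolerated, and a finite-precision lower bound that needs no continuity.

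## 1. Introduction

**Model editing** changes what a language model predicts on chosen inputs by modifying a few weights. Many methods treat a linear layer as a key-value store and write a constraint $Wk=v$ into it (Meng et al., 2022; 2023). A standard editor computes the new weights from the current weights and the new request. In **lifelong model editing** requests keep arriving, and standard editors fail in two ways: they forget earlier edits, and their weights drift far from the initial ones.

Guo et al. (2025) defined the **ideal editor**, which applies all edits at once with the smallest possible shift. Their method SimIE approximates it recursively, at the price of a $d\times d$ matrix of key statistics kept beside the model. Later batch-equivalent editors keep a similar matrix (B. Liu et al., 2026).

It is not obvious that any such record is needed. The usual negative results concern particular update rules (Evron et al., 2022; Hu et al., 2026). An over-parameterized layer can satisfy its edits in many ways, and a better rule could use that choice to remember the past. We therefore ask:

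*How many edits can an editor retain when its only memory is the weights it is editing?*

Counting parameters suggests a polynomial answer, because a state of about $(T+m)^2/4$ real numbers suffices to solve $T$ edits. For exact retention, the required width is instead exponential. The reason is that stored information can be rewritten only along directions that leave every earlier edit intact, and remembering one such direction costs one number per earlier key. Each round therefore shrinks the writable part of the layer by a multiplicative factor.

Our contributions are as follows. Items 1 and 2 concern one linear layer and editors that are continuous and exact.

1. We determine the width that a memoryless editor needs. The answer is exact when every batch has at least $3m$ edits, and is within a factor of 3 for every schedule. For single edits the capacity is logarithmic in $d/m$, with a sharp leading constant (Section 3.3).
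2. For single edits, we find the exact side memory of the ideal editor, which is zero for up to $m+1$ edits. We also give the capacity for every amount of side memory, up to an explicit additive error. On Gaussian edits, we show that a memoryless editor that never forgets must drift exponentially, and we identify the rate (Sections 3.2 and 3.4).
3. We relax both assumptions. If an arbitrarily small error is allowed, continuous editors have capacity $2\sqrt{md}-m$, up to rounding, for single edits and $d\ge m$. Without continuity, the lower bound persists at high finite precision. Between the two capacities, small error requires a large Lipschitz constant (Section 4).

## 2. Preliminaries

**Edits and schedules.** The layer is $W\in\mathbb R^{m\times d}$, initialized at $W_0$, and we call $d$ its width. An edit is a pair $(k,v)\in\mathbb R^d\times\mathbb R^m$ that does not depend on the model state. This is the key-value invariance assumption of Guo et al. (2025), who write $d_1,d_2$ for $d,m$.

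Edits arrive in $J$ rounds. Round $j$ brings a batch $X_j=(K_j,V_j)$ with $L_j\ge1$ columns. We write $L_{ij}=L_{i+1}+\dots+L_j$ and $T=L_{0J}$. A *stream* is a tuple $x=(X_1,\dots,X_J)$. *Single edits* means that every $L_j=1$. The case $m=1$ is continual linear regression with $d$ parameters.

**Definition 2.1** (Editor). An editor with side memory $\sigma$ consists of an initial state $(W_0,Z_0)$ and maps
$$(W_j,Z_j)=\Phi_j(W_{j-1},Z_{j-1},X_j),\qquad Z_j\in\mathbb R^\sigma .$$
It is *memoryless* if $\sigma=0$.

The maps are unrestricted. They may use the round number and any read-only data, such as $W_0$, a pre-training covariance, a hypernetwork or a fixed random seed. Applied to one layer with fixed pairs, ROME and MEMIT are memoryless.

**Validity.** Let $\Omega$ be an open set of streams.

**Assumption 2.2** (Retention). For every stream in $\Omega$, $W_jK_i=V_i$ for all $i\le j$.

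**Assumption 2.3** (Continuity). Each state $(W_j,Z_j)$ is a continuous function of the stream on $\Omega$.

An editor is *valid on $\Omega$* if both assumptions hold. It is *feasible* if it is valid on some nonempty open set, however small. A set of streams is *generic* if it is open and its complement has measure zero. Our capacity lower bounds on width and memory rule out feasibility, while the matching constructions are valid on generic sets. The *capacity* is the largest number of single edits for which a feasible editor exists.

## 3. Using the Weights as Memory

Section 3.1 gives the inequality behind the lower bounds. Section 3.2 applies it to the ideal editor, and Section 3.3 proves the width law. Section 3.4 treats side memory and drift. Proofs are in Appendix B.

### 3.1. The update space

**Definition 3.1** (Update space). For $x\in\Omega$, let $N_j(x)\subseteq\mathbb R^d$ be the span of the rows of $W_r(y)-W_j(x)$, over all $r\ge j$ and all $y\in\Omega$ that agree with $x$ in the first $j$ rounds. Put $c_j=\dim N_j(x)$.

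Thus $N_j$ contains every direction in which the editor might still move. By retention, it is orthogonal to all keys received so far.

**Lemma 3.2.** *Let an editor with side memory $\sigma$ be valid on $\Omega$. For every $x\in\Omega$, we have $d\ge c_0\ge\dots\ge c_J=0$ and $c_j\ge L_{jJ}$. Moreover,*
$$L_{ij}\,(c_j+m)\le m\,c_i+\sigma\qquad\text{for all }0\le i<j\le J. \tag{1}$$

The right side counts the numbers that can still be written after round $i$. The left side counts what the state at round $j$ must say about the intervening edits. For each of them, it must determine $m$ value coordinates and certify $c_j$ orthogonality relations.

### 3.2. Side memory of the ideal editor

After $t$ single edits with linearly independent keys $K$ and values $V$, the ideal editor is $W_t=W_0+S_t$, where $S_t=(V-W_0K)K^\dagger$.

**Theorem 3.3.** *For $T\le d$ single edits, put*
$$\sigma_{\rm ideal}=\max_{0\le t<T}\,(t-m)_+\,(d-t).$$
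*Some editor with side memory $\sigma_{\rm ideal}$ is valid on a generic set and equals the ideal editor after every edit. With less side memory, no editor does so on any nonempty open set.*

*If $T=d\ge m$, then $\sigma_{\rm ideal}=\lfloor (d-m)^2/4\rfloor$, and no feasible editor of any kind uses less.*

In particular, the first $m+1$ edits need no side memory. For $t\le m$, the row space of $S_t$ is generically the span of the past keys. The next edit is then
$$W_{t+1}=W_t+\frac{(v-W_tk)\,q^\top}{\|q\|^2},\qquad q=(I-S_t^\dagger S_t)\,k .$$

### 3.3. The width law

An editor that is not required to have minimum norm can go further. Define
$$D_J=0,\qquad D_i=\max_{i<j\le J}\Big\lceil \frac{L_{ij}\,(D_j+m)}{m}\Big\rceil . \tag{2}$$

**Theorem 3.4** (Width law). *Fix $m$ and a schedule.*

1. *If $d<D_0$, no memoryless editor is feasible.*
2. *If $d\ge3D_0$, some memoryless editor is valid on a generic set.*
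3. *If every $L_j\ge3m$, then $d\ge D_0$ already suffices, and the maximum in (2) is attained at $j=i+1$.*

*In particular, let each of $J$ batches have $\ell m$ edits, where $\ell\ge3$ is an integer. A memoryless editor is feasible if and only if*
$$d\ \ge\ m\,(\ell+\ell^2+\dots+\ell^J).$$

For example, a linear regressor can fit five tasks of ten examples jointly with 50 parameters. To learn them in sequence, exactly and continuously, with no memory but its weights, it needs 111,110 parameters, and this number suffices.

The editor behind the upper bounds retires columns of $W$ on a fixed timetable. It performs Gaussian elimination on the keys, but keeps only the entries that belong to columns it may still change. It stores these entries in $W$ itself, placing the longest-lived ones in the columns that are about to retire.

For single edits, the growth rate is that of the worst grouping into batches:
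$$\gamma=\max_{\ell\in\mathbb N}\frac{\ln(\ell/m)}{\ell}.$$
We have $\frac{\ln3}{3m}\le\gamma\le\frac1{em}$, and $m\gamma\to1/e$ as $m\to\infty$.

**Corollary 3.5.** *For $T\ge m$ single edits, $\frac m3e^{\gamma T}\le D_0\le7m\,e^{\gamma T}$. Hence, for $d\ge m$, the memoryless capacity is $\gamma^{-1}\ln(d/m)+O(m)$.*

Here and in the next theorem, the constant in $O(\cdot)$ is absolute.

### 3.4. Side memory and drift

**Theorem 3.6.** *For $d\ge m$, the capacity with side memory $\sigma$ is*
$$\min\big\{d,\ 2\sqrt\sigma+\gamma^{-1}\ln(d/m)\big\}+O\big(m+\sqrt m\,\sigma^{1/4}\big).$$

Side memory therefore buys edits at a square-root rate, whereas width buys them only at a logarithmic rate.

We next consider drift. Let the keys $k_t\sim\mathcal N(0,I_d)$ and the requested changes $v_t-W_0k_t\sim\mathcal N(0,I_m)$ be independent. Then $\|W_T-W_0\|_{\rm F}^2$ is the mean squared change of the output on a fresh key, so it measures locality. For the ideal editor with $T\le d-2$, its expectation is $mT/(d-T-1)$.

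**Theorem 3.7.** *Consider $T\ge m$ single Gaussian edits. Every memoryless editor that is valid on a generic set satisfies*
$$\mathbb E\|W_T-W_0\|_{\rm F}^2\ \ge\ \frac{m^2}{5d}\,e^{\gamma T}.$$
*If $d\ge108\,m\,e^{\gamma T}$, some such editor satisfies $\mathbb E\|W_T-W_0\|_{\rm F}^2\le\frac{109\,mT}{d}\,e^{\gamma T}$.*

Forgetting and drift are thus linked. A continuous memoryless editor that avoids the first entirely incurs the second at the exponential rate $\gamma$, and this rate is attainable.

## 4. Beyond Assumptions

Section 4.1 relaxes retention and Section 4.2 also drops continuity. Section 4.3 derives a trade-off between accuracy and stability. Proofs are in Appendix C.

### 4.1. Capacity without Assumption 2.2

If a small error is tolerated, the editor can write at small amplitude in any direction. The whole layer then remains writable.

**Theorem 4.1.** *Consider $T$ single edits, where $m\le T\le d$.*

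1. *Suppose $\lfloor(T+m)^2/4\rfloor\le md+\sigma$. For every $\varepsilon>0$, some editor with side memory $\sigma$ is continuous on a generic set and satisfies $\|W_tk_u-v_u\|\le\varepsilon\|k_u\|$ there for all $u\le t$.*
2. *Otherwise, every nonempty open set $\Omega$ has an $\varepsilon_0>0$ with the following property. Each editor with side memory $\sigma$ that is continuous on $\Omega$ has $\max_u\|W_Tk_u-v_u\|\ge\varepsilon_0$ on some stream in $\Omega$.*

For $m=1$ and $d=10^4$, a batch editor can make 10,000 edits. A continuous memoryless editor can make 199 with arbitrarily small error, and at most 28 with no error.

### 4.2. Finite precision without Assumption 2.3

With exact reals and no continuity, one spare weight can hold the entire history by interleaving digits. The meaningful question therefore concerns finite precision.

Let the edits be independent, each with a density. Let $h_0<\infty$ be an upper bound on
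$$\tfrac{d+m}2\ln2\pi+\tfrac m2+\tfrac12\mathbb E\|k\|^2-h(k,v),$$
where $h$ is differential entropy. For standard Gaussian edits we may take $h_0=0$.

**Theorem 4.2.** *Consider any measurable editor with $\beta$ bits of side memory. Suppose that for every $j$:*

- *$W_j-W_0\in\delta\mathbb Z^{m\times d}$ and $\mathbb E\|W_j-W_0\|_{\rm F}^2\le\rho^2$;*
- *$\mathbb E\|W_jk-v\|^2\le m\varepsilon^2$ for each edit in the first $j$ batches.*

*If $\kappa=\ln(1/\varepsilon)-\frac12-h_0/m$ is positive, then (1) holds with $\sigma=\sigma_{\rm eff}$ for some nonnegative reals $c_0,\dots,c_J$ with $c_0\le d_{\rm eff}$, where*
$$d_{\rm eff}=\frac{d}{2\kappa}\ln\Big(1+\frac{\rho^2}{4d\varepsilon^2}\Big),\qquad
\sigma_{\rm eff}=\frac{\beta\ln2}{\kappa}+\frac{md}{2\kappa}\ln\Big[2\pi e\Big(\frac{4J\varepsilon^2}{m\delta^2}+\frac1{12}\Big)\Big].$$
*For $J$ batches of $\ell m$ edits, this gives $d_{\rm eff}\ge m(\ell+\dots+\ell^J)\big(1-\frac{\sigma_{\rm eff}}{\ell m^2}\big)$.*

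Digits of the weights that lie below the error tolerance act as side memory. If $\beta$, $\rho$ and $\varepsilon/\delta$ stay bounded as $\varepsilon\to0$, we recover the bound $d\ge m(\ell+\dots+\ell^J)$ for discontinuous editors as well.

### 4.3. Trade-off between accuracy and stability

Let $\Omega$ be a bounded open box of streams of single edits, and let $\Lambda\ge2$. Call a measurable memoryless editor *$(\varepsilon,\Lambda)$-accurate* if, for all streams in $\Omega$:

- $\|W_tk_u-v_u\|\le\varepsilon$ for all $u\le t$;
- $\|W_t-W_0\|_{\rm F}\le\Lambda$;
- each $\Phi_t(\cdot,X_t)$ is $\Lambda$-Lipschitz on $\mathbb R^{m\times d}$.

**Theorem 4.3.** *Let $m\le T\le d$.*

1. *If $d<\frac m3e^{\gamma T}$, every $(\varepsilon,\Lambda)$-accurate editor has $\varepsilon\ge c\Lambda^{-C}$. The constants $c,C>0$ depend only on $d,m,T,\Omega$.*
2. *If $\lfloor(T+m)^2/4\rfloor\le md$, then on a suitable box every small $\varepsilon$ is attained with $\Lambda=O(1/\varepsilon)$.*

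Guo et al. (2025) identified a tension between optimality and stability for SimIE. Theorem 4.3 shows that, beyond the logarithmic capacity, a tension of this kind holds for every memoryless rule.

## 5. Thresholds for Common Layers

Table 1 evaluates Theorems 3.3 and 4.1 for the MLP output layers of three models, with one key per edit. The entries come from the formulas, not from experiments.

*Table 1. Edit counts and side memory, in real numbers.*

| | GPT2-XL | Llama-2 (7B) | Mistral (7B) |
|---|---|---|---|
| $m\times d$ | $1600\times6400$ | $4096\times11008$ | $4096\times14336$ |
| Ideal edits with $\sigma=0$ | 1,601 | 4,097 | 4,097 |
| Edits with $\sigma=0$ and vanishing error | 4,800 | 9,333 | 11,229 |
| Least $\sigma$ for $T=d$ | 5.8M | 11.9M | 26.2M |
| Symmetric $d\times d$ matrix | 20.5M | 60.6M | 102.8M |

At these aspect ratios, the gap between batch and memoryless editing is a constant factor. The exponential law says that widening the layer would do little to raise the exact capacity.

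## 6. Conclusion

For continuous and exact editing of a linear layer, the weights can replace side memory, but the required width is exponential in the number of rounds. We determined this width exactly for large batches and within a factor of 3 in general. The same inequality gives the exact memory of the ideal editor and the exponential rate of drift.

## A. Additional discussions

### A.1. Related work

**Lifelong editing.** Guo et al. (2025), B. Liu et al. (2026) and, for regression, Peng et al. (2023) reproduce or approximate the batch solution by storing a Gram matrix or a subspace. Evron et al. (2022) and Goldfarb & Hand (2025) analyze forgetting under memoryless gradient training. Hu et al. (2026) bound the capacity of delta rules, and M. Liu et al. (2026) study norm growth under a locate-then-edit rule. These works analyze given rules, whereas we optimize over all continuous ones.

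**Memory lower bounds.** Knoblauch et al. (2020) and Chen et al. (2022) show that continual learning can require large memory. Dagan et al. (2019) prove that solving $d$ streamed linear equations takes $\Omega(d^2)$ bits. Their argument, that the memory must pin down a subspace, is the closest precursor of a single step of (1). Xu (2026) bounds the bits needed for one protective update, and observes that a fitted checkpoint alone does not suffice.

All of these bound the total size of the state. Such a bound cannot give our exponential law, since a state of quadratic size suffices (Appendix C.1). What is new in (1) is that the update space appears on both sides, so the inequality can be iterated. To our knowledge, neither this recursion nor a matching editor was known.

**Borrowed ideas.** Counting dimensions of real-valued messages goes back to Abelson (1980). The update in Section 3.2 is Greville's (1960) recursion. That weights can serve as their own projector is classical for auto-associative memories (Personnaz et al., 1986). Encoding past data in the current hypothesis is a familiar device in iterative learning (see Lange & Zeugmann, 1996), and our retiring columns resemble write-once memory (Rivest & Shamir, 1982).

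### A.2. Limitations

We treat one layer with fixed key-value pairs. The lower bounds need the keys to vary over an open set, and keys on a known low-dimensional manifold may be cheaper to remember. The exponential law concerns exact or highly accurate retention. Theorem 4.2 is weak at low precision, and we prove nothing about top-1 accuracy. The constructions establish what is possible in exact arithmetic and are not proposed as numerically robust methods. For schedules containing a batch smaller than $3m$, the exact width remains open within the factor of 3.

## B. Further details on Section 3

### B.1. Proof of Lemma 3.2

We use Hurewicz's theorem (Hurewicz & Wallman, 1941, Theorem VI.7). If $g$ is a continuous map from a compact metric space $C$ to $\mathbb R^p$, then
$$\dim C\le p+\sup_z\dim g^{-1}(z).$$
Here $\dim$ is topological dimension. It is monotone under inclusion and equals $n$ for $\mathbb R^n$ and for an $n$-cube.

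**The first claims.** For $i<j\le r$, the identity $W_r-W_j=(W_r-W_i)-(W_j-W_i)$ gives $N_j\subseteq N_i$. Clearly $N_J=\{0\}$.

Now fix all keys and vary the values of the rounds after $j$ over a small open set. These $mL_{jJ}$ coordinates are a fixed linear function of $W_J$. The matrix $W_J$ stays in an affine space of dimension $mc_j$. Hence $c_j\ge L_{jJ}$.

**Inequality (1).** Fix $i<j$ and write $c=c_j$. Choose a basis $n_1,\dots,n_c$ of $N_j(x)$ in which $n_a$ is a row of $W_{r_a}(y^a)-W_j(x)$, with $r_a$ and $y^a$ as in Definition 3.1.

Let $C$ be a closed cube of possible batches for rounds $i+1,\dots,j$, centered at those of $x$. Its dimension is $L_{ij}(d+m)$. For $u\in C$, let $x[u]$ and $y^a[u]$ be the streams with those batches replaced by $u$. Let $n_a(u)$ be the corresponding row of $W_{r_a}(y^a[u])-W_j(x[u])$. If $C$ is small, all these streams lie in $\Omega$. By continuity, we may also assume that $n_1(u),\dots,n_c(u)$ are linearly independent for every $u\in C$.

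Let $g(u)$ be the state after round $j$ on $x[u]$. The rows of $W_j(x[u])-W_i(x)$ lie in $N_i(x)$. So $g$ maps $C$ continuously into an affine space of dimension $mc_i+\sigma$.

The later batches of $y^a[u]$ do not depend on $u$, so $n_a(u)$ depends on $u$ only through $g(u)$. On a fiber $g^{-1}(W,Z)$, the vectors $n_a(u)$ are therefore constant. By retention, each edit $(k,v)$ in each point $u$ of this fiber satisfies
$$v=Wk,\qquad n_a(u)^\top k=0\quad(a=1,\dots,c).$$
Thus the fiber lies in a linear space of dimension $L_{ij}(d-c)$. Hurewicz's theorem gives
$$L_{ij}(d+m)\le mc_i+\sigma+L_{ij}(d-c),$$
which is (1). ∎

### B.2. Proof of Theorem 3.3

The ideal editor obeys Greville's recursion
$$W_{t+1}=W_t+(v-W_tk)\,q^\top/\|q\|^2,$$
where $q$ is the component of the new key $k$ orthogonal to the earlier keys.

**Lower bound.** Take a stream in $\Omega$ with independent keys, and let $t<T$. As the next edit varies over an open set, the vectors $q$ span the orthogonal complement of the first $t$ keys. So $c_t\ge d-t$. Inequality (1) with $i=0$ and $j=t$ gives
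$$t(d-t+m)\le md+\sigma,$$
that is, $\sigma\ge(t-m)(d-t)$. If $T=d$, Lemma 3.2 gives $c_t\ge d-t$ for every feasible editor, so the same bound applies.

**Upper bound.** By the recursion, it suffices to recover the span of the first $t$ keys for each $t<T$. Generically this span is the row space of $[\,I_t\mid R\,]$ for a unique $R\in\mathbb R^{t\times(d-t)}$. The rows of $S_t$ lie in it, so
$$S_t=[\,S'\mid S'R\,],\qquad S'\in\mathbb R^{m\times t}.$$
For generic keys, $S'$ is an invertible linear function of $V-W_0K$. Its first $\min(m,t)$ columns are therefore generically independent.

It follows that $S_t$ and the last $(t-m)_+$ rows of $R$ determine all of $R$. The editor stores those rows, which takes $(t-m)_+(d-t)$ numbers. Every step is rational, and hence continuous on a generic set. ∎

### B.3. The in-weight editor

Put $E_{ij}=\sum_{i<r<r'\le j}L_rL_{r'}$. The construction includes $n$ reserve columns, which are needed only for Theorems 3.6 and 3.7.

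**Proposition B.1.** *Let $n\ge0$, and let $a_0,\dots,a_J$ be integers with $a_J=0$ and $a_{j-1}-a_j\ge L_j$. Suppose that $d\ge n+a_0$ and*
$$L_{ij}(n+a_j+m)+E_{ij}\le m\,a_i\qquad(0\le i<j\le J-1). \tag{3}$$
*Then some memoryless editor is valid on a generic set.*

*Proof.* **Columns.** Choose disjoint sets of columns: a reserve $Q$ of size $n$ and, for each $j$, a pivot block $P_j$ of size $L_j$ and a storage block $F_j$ of size $a_{j-1}-a_j-L_j$. Other columns are never changed. Put
$$A_j=\bigcup_{r>j}(P_r\cup F_r),\qquad U_j=Q\cup P_{\le j}\cup A_j .$$
Then $|A_j|=a_j$ and $U_{j-1}=U_j\cup F_j$. Round $j$ will change only columns in $U_{j-1}$. In particular, $F_j$ is frozen after round $j$.

**What is stored.** Assume that, for every $j$, the keys of the first $j$ batches are linearly independent when restricted to the coordinates $P_{\le j}$. This defines a generic set.

Define $Y_j\in\mathbb R^{L_j\times d}$ by block elimination. Starting from $K_j^\top$, subtract combinations of the rows of $Y_1,\dots,Y_{j-1}$ to clear the columns $P_1,\dots,P_{j-1}$ in turn. Then normalize the block on $P_j$ to the identity. The rows of $Y_1,\dots,Y_j$ span the same space as the keys of the first $j$ batches.

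The elimination coefficients depend only on pivot columns. So the restriction of $Y_j$ to $U_{j-1}$ can be computed from $K_j$ and the restrictions of $Y_1,\dots,Y_{j-1}$ to $U_{j-1}$.

An *item* is an entry of some $Y_r$ outside the columns $P_{\le r}$. It is *needed after round $j\ge r$* if its column lies in $U_j$. The sets $U_j$ decrease, so each item is needed for an interval of rounds. Batch $r$ has $L_r(n+a_j+L_{rj})$ items needed after round $j$, where $L_{jj}=0$.

**Where it is stored.** Call a needed item *loose* if it has not yet been placed in a storage block at the moment that block froze. In round $j$, write into $F_j$ the $m|F_j|$ loose items that are needed longest, or all loose items if there are fewer. Write the remaining loose items into $A_j$. Ties are broken by a fixed rule, so the placement depends only on the schedule.

We check that the remaining items fit. Fix $j\le J-1$. For $r\le j$, let $q_r$ count the items that are still loose after round $r$ and are needed after round $j$. These items have priority over all other loose items. Hence $q_0=0$ and
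$$q_r=\max\{0,\ q_{r-1}+L_r(n+a_j+L_{rj})-m|F_r|\}.$$
Unrolling this recursion, either $q_j=0$ or, for some $i<j$,
$$q_j=L_{ij}(n+a_j)+E_{ij}-m(a_i-a_j-L_{ij}).$$
By (3), $q_j\le ma_j$, which is the number of entries in the columns $A_j$.

Nothing has to be stored after round $J$. If (3) also holds for $j=J$, the same argument stores the items needed after round $J$, all in frozen blocks.

Fix $\eta>0$. An item $z$ is written by setting a weight to its initial value plus $\eta z/(1+|z|)$. Unused entries of $F_j\cup A_j$ are set to their initial values.

**The update.** In round $j$, the editor reads the needed items from $W_{j-1}$ and computes $Y_j$ on $U_{j-1}$. It sets $W_j=W_{j-1}+\Delta$, with $\Delta$ supported on $U_{j-1}$. The placement prescribes $\Delta$ on $F_j\cup A_j$. On $Q$ it is free, and zero by default. On $P_{\le j}$ it is the solution of
$$\Delta Y_r^\top=0\quad(r<j),\qquad \Delta K_j=V_j-W_{j-1}K_j. \tag{4}$$
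This system involves only known entries, and it is uniquely solvable by the genericity assumption. The first equations preserve the earlier edits and the last installs the new batch. All operations are continuous on the generic set. ∎

**Lemma B.2.** *The numbers $a_j=(3+\lceil n/m\rceil)D_j$ satisfy $a_{j-1}-a_j\ge L_j$, and they satisfy (3) for all $i<j\le J$.*

*Proof.* We have $D_{J-1}=L_J$. For $j<J$, let $r$ attain the maximum defining $D_j$. Using the same $r$ for $D_{j-1}$ gives $D_{j-1}\ge D_j+L_j$. This proves the first claim.

Next we show that
$$mD_i\ge\mu\,(D_j+m),\qquad\text{where }\mu=\max\{L_{ij},\,E_{ij}/(2m)\}. \tag{5}$$
The bound with $L_{ij}$ is immediate from (2). If $j=i+1$, then $E_{ij}=0$ and we are done.

Otherwise, choose a median batch among rounds $i+1,\dots,j$. Let $b$ be its size, and let $s$ and $s'$ be the numbers of edits before and after it in this range, so that $|s-s'|\le b$. Suppose $s'\ge s$; the other case is symmetric. Since $E_{ij}\le\frac12\big((s+b+s')^2-b^2\big)$,
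$$2s'(s+b)-E_{ij}\ \ge\ b(s'-s)-\tfrac12(s'-s)^2\ \ge\ 0 .$$
So some $r$ with $i<r<j$ has $L_{ir}L_{rj}\ge E_{ij}/2$. Applying (2) twice,
$$mD_i\ge L_{ir}D_r\ge L_{ir}L_{rj}(D_j+m)/m,$$
which proves (5).

Finally, put $p=3+\lceil n/m\rceil$. Then
$$L_{ij}(n+pD_j+m)+E_{ij}\le\mu(pD_j+n+3m)\le p\mu(D_j+m)\le m\,pD_i .\qquad∎$$

### B.4. Proof of Theorem 3.4

For part 1, Lemma 3.2 with $\sigma=0$ and backward induction give $c_i\ge D_i$, since the $c_i$ are integers. Hence $d\ge D_0$. Part 2 follows from Proposition B.1 and Lemma B.2 with $n=0$.

For part 3, take $n=0$, $a_J=0$ and $a_{j-1}=\lceil L_j(a_j+m)/m\rceil$. Then $a_{j-1}-a_j\ge L_j$, and $a_j\le D_j$ by induction.

For $r\le J-1$, we have both $a_r\ge L_J\ge3m$ and $L_r\ge3m$. Therefore
$$a_{r-1}\ge\tfrac23\cdot\tfrac{L_ra_r}{m}+\tfrac13\cdot\tfrac{L_ra_r}{m}+L_r\ge2(a_r+L_r).$$
It follows that $a_i\ge2(a_j+L_{ij})$ whenever $i<j\le J-1$.

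Fix $j\le J-1$ and let $G_i$ denote the left side of (3). By definition, $G_{j-1}\le ma_{j-1}$. If $G_i\le ma_i$ for some $1\le i<j$, then
$$G_{i-1}=G_i+L_i(a_j+L_{ij}+m)\le L_i\Big(\frac{a_i}3+\frac{a_i}2+m\Big)\le ma_{i-1}.$$
So (3) holds, and width $a_0\le D_0$ suffices.

Inequality (3), together with $a_i\ge L_{iJ}$, also gives $a_i\ge D_i$ by induction. Hence $a_i=D_i$ for all $i$. When every $L_j=\ell m$, the recursion reads $D_{j-1}=\ell(D_j+m)$, which gives the stated sum. ∎

### B.5. Proof of Corollary 3.5

Let $\ell_*$ attain the maximum defining $\gamma$. The function $\ln(\ell/m)/\ell$ increases up to $em$ and decreases afterwards. Hence
$$2\le e^{\gamma\ell_*}=\ell_*/m\le3 .$$
Write $D(x)$ for $D_{T-x}$, so that $D(0)=0$ and $D(x)=\max_{1\le\ell\le x}\lceil\ell(D(x-\ell)+m)/m\rceil$.

**Lower bound.** For $x\le\ell_*$, we have $D(x)+m\ge m\ge\frac m3e^{\gamma x}$. For $x\ge\ell_*$, induction gives
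$$D(x)\ge e^{\gamma\ell_*}\big(D(x-\ell_*)+m\big)\ge\tfrac m3e^{\gamma x}.$$
For $m\le x<\ell_*$, we have $D(x)\ge x\ge m\ge\frac m3e^{\gamma x}$. This argument does not use the ceilings.

**Upper bound.** We show by induction that $D(x)\le7me^{\gamma x}-3m$ for all $x\ge0$. With $z=\ell/m$, the $\ell$-th term of the maximum is at most $m\big(7ze^{\gamma(x-\ell)}-2z+1\big)$. It therefore suffices to show
$$7e^{\gamma(x-\ell)}\big(e^{\gamma\ell}-z\big)\ge4-2z .$$
For $z\ge2$, this follows from $e^{\gamma\ell}\ge z$. For $z<2$, we have $e^{\gamma\ell}\ge3^{z/3}\ge2^{z/2}$. The tangent to $2^{z/2}$ at $z=2$ gives $2^{z/2}-z\ge(1-\ln2)(2-z)$, and $7(1-\ln2)>2$.

The capacity formula now follows from Theorem 3.4 and $\gamma^{-1}<3m$. ∎

### B.6. Proof of Theorem 3.6

Put $\tau=m+\sqrt m\,\sigma^{1/4}$.

**Upper bound.** Lemma 3.2 gives $T\le d$. Write $c(x)=c_{T-x}$. The lemma says that $c(x)\ge x$ and
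$$m\,c(x+\ell)\ge\ell\,c(x)-\sigma .$$
Let $s=\lceil\sqrt\sigma\,\rceil$ and $y=\lceil2\tau\rceil$. We may assume $T\ge2s+3y$. Then
$$m\,c(2s+2y)\ge(s+y)^2-\sigma\ge y(s+y),$$
$$m\,c(2s+3y)\ge y^2(s+y)/m-\sigma\ge\sigma+m^2 .$$
Since $\ell_*/m\ge2$, we also have
$$m\,c(x+\ell_*)-\sigma\ge e^{\gamma\ell_*}\big(m\,c(x)-\sigma\big).$$
Iterate this from $x=2s+3y$ and use $c(x)\le d$. We obtain $T\le2s+3y+\gamma^{-1}\ln(d/m)+\ell_*$.

**Lower bound.** Let $n=\min\{d,\lfloor2\sqrt\sigma\rfloor\}$. By Theorem 3.3, a layer of width $n$ can absorb $n$ edits with side memory at most $n^2/4\le\sigma$. Note also that $m\ln(1+n/m)\le\sqrt{mn}=O(\tau)$.

If $d<56(m+n)$, then $\gamma^{-1}\ln(d/m)=O(\tau)$, and these $n$ edits already prove the claim. Otherwise $n=\lfloor2\sqrt\sigma\rfloor$, and we put
$$T_1=\Big\lfloor\gamma^{-1}\ln\frac d{56(m+n)}\Big\rfloor=\gamma^{-1}\ln(d/m)-O(\tau).$$
Since $n+(3+\lceil n/m\rceil)\,7me^{\gamma T_1}\le d$, the editor of Appendix B.3 absorbs $T_1$ edits with $n$ reserve columns. It leaves $Q$ unchanged and stores every $Y_r$ on $Q\cup P_{\le T_1}$ in frozen blocks.

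From these entries the editor can compute the matrix $G\in\mathbb R^{n\times d}$ that is supported on $Q\cup P_{\le T_1}$, equals the identity on $Q$, and annihilates the first $T_1$ keys. From now on it keeps
$$W=W_{T_1}+\Gamma G,\qquad\Gamma\in\mathbb R^{m\times n}.$$
This preserves the earlier edits and the frozen blocks. The matrix $\Gamma$ can be read from the columns $Q$, so $W_{T_1}$ is also recoverable.

A new edit $(k,v)$ becomes the edit $(Gk,\ v-W_{T_1}k)$ of the width-$n$ layer $\Gamma$. This linear map is surjective and depends continuously on the first $T_1$ edits, so it pulls generic sets back to generic sets. Theorem 3.3 now supplies $n$ further edits. ∎

### B.7. Proof of Theorem 3.7

**Lower bound.** Let $t=T-m$. Inequality (1) gives $c_{i+\ell_*}\le e^{-\gamma\ell_*}c_i$. By Lemma 3.2, therefore,
$$m\le c_t\le3d\,e^{-\gamma t}.$$

Condition on the first $t$ edits, and let $\Pi$ be the orthogonal projector onto $N_t$. Put $S=W_T-W_0$. Almost surely, $S(I-\Pi)$ equals the fixed matrix $(W_t-W_0)(I-\Pi)$.

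Let $K$ and $B$ collect the last $m$ keys and requested changes. Retention gives
$$S\Pi K=B',\qquad B'=B-S(I-\Pi)K .$$
The minimum-norm solution of this system shows that
$$\|S\|_{\rm F}^2\ge\operatorname{tr}\big(B'(K^\top\Pi K)^{-1}B'^\top\big).$$
Given $K$, the matrix $B'$ is a standard Gaussian matrix plus a constant. Averaging over $B$, and then using Cauchy–Schwarz and Jensen's inequality, the conditional expectation of $\|S\|_{\rm F}^2$ is at least
$$m\,\mathbb E\operatorname{tr}(K^\top\Pi K)^{-1}\ \ge\ \frac{m^3}{\mathbb E\operatorname{tr}K^\top\Pi K}\ =\ \frac{m^2}{c_t}.$$
The claim follows because $3e^{\gamma m}\le3e^{1/e}<5$.

**Upper bound.** Let $n=\lfloor de^{-\gamma T}/36\rfloor$. Then $n\ge3m$ and $n-1\ge de^{-\gamma T}/108$. Also,
$$n+(3+\lceil n/m\rceil)\,7me^{\gamma T}\le36ne^{\gamma T}\le d .$$
Run the editor of Appendix B.3 with $n$ reserve columns. In the last round, use the freedom on $Q$ in (4) to minimize the norm of $S=W_T-W_0$ on the set $M=Q\cup P_{\le T}$.

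Let $K$ and $B$ now collect all $T$ keys and requested changes, and let subscripts select coordinates. The entries of $S$ outside $M$ are at most $\eta$ in absolute value, and
$$S_M=(B-S_{M^c}K_{M^c})K_M^\dagger .$$
The matrix $K_M$ is Gaussian of size $(n+T)\times T$. The inverse Wishart mean gives $\mathbb E\|BK_M^\dagger\|_{\rm F}^2=mT/(n-1)$. The remaining terms are $O(\eta)$ in $L^2$, because $K_{M^c}$ is independent of $K_M$. Taking $\eta$ small completes the proof. ∎

## C. Proofs of theorems in Section 4

### C.1. Proof of Theorem 4.1

**Part 1.** After $t$ edits, form the rows consisting of the first $T$ key coordinates followed by the value. Generically, Gauss–Jordan elimination reduces them to
$$[\,I_t\mid R_t\mid C_t^\top\,],\qquad R_t\in\mathbb R^{t\times(T-t)},\quad C_t\in\mathbb R^{m\times t}.$$
The pair $(R_{t+1},C_{t+1})$ is a rational function of $(R_t,C_t)$ and the next edit. The matrix $[\,C_t\mid0\,]$ satisfies all $t$ edits exactly.

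Put $C_t$ in the first $t$ columns of $W_t$. Store each entry $z$ of $R_t$ as $\eta z/(1+|z|)$ in the other columns or in side memory, and set unused entries to zero. There is enough room exactly when
$$t(T+m-t)\le md+\sigma .$$
The maximum of the left side is $\lfloor(T+m)^2/4\rfloor$. The error on a key $k$ is at most $\eta\sqrt{md}\,\|k\|$, so a small $\eta$ proves part 1.

**Part 2.** Let $t=\lfloor(T+m)/2\rfloor$. Fix a stream in $\Omega$, with first $t$ edits $(K,V)$ and remaining edits $(K',V')$. Consider the perturbed streams
$$(K+K'R,\ V+V'R+M)\quad\text{followed by}\quad(K',\ V'+\Theta).$$
For some $r>0$, they lie in $\Omega$ whenever $\|(R,M)\|_{\rm F}\le r$ and $\|\Theta\|_{\rm F}\le r$.

The pair $(R,M)$ has $t(T-t+m)>md+\sigma$ coordinates. The Borsuk–Ulam theorem states that a continuous map from $\mathbb S^p$ to $\mathbb R^{p'}$, with $p'\le p$, identifies two antipodal points. Hence there is a pair with $\|(R,M)\|_{\rm F}=r$ such that $(R,M)$ and $(-R,-M)$ lead to the same state after $t$ edits. For each $\Theta$, both streams then end at the same matrix $W$.

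Suppose every final error on $\Omega$ is at most $\varepsilon$. Subtracting the two sets of early constraints, and separately using the late ones, gives
$$\|(WK'-V')R-M\|_{\rm F}\le\varepsilon\sqrt T,\qquad\|WK'-V'-\Theta\|_{\rm F}\le\varepsilon\sqrt T .$$
So $\|\Theta R-M\|_{\rm F}\le\varepsilon'$ for every admissible $\Theta$, where $\varepsilon'=\varepsilon\sqrt T(1+r)$.

Taking $\Theta=0$ gives $\|M\|_{\rm F}\le\varepsilon'$. Taking $\Theta$ of rank one and norm $r$, aligned with the top left singular vector of $R$, gives $r\|R\|_{\rm op}\le2\varepsilon'$. Consequently
$$r\le\varepsilon'\big(1+2\sqrt T/r\big).$$
This bounds $\varepsilon$ below in terms of $r$ and $T$ alone. ∎

### C.2. Proof of Theorem 4.2

Let $s_j$ be the discrete state after round $j$, and put $\theta^2=4J\varepsilon^2/m$. Define
$$\Sigma_j=\frac1m\sum_{r>j}\mathbb E\big[(W_r-W_j)^\top(W_r-W_j)\,\big|\,s_j\big],\qquad M_j=I+\Sigma_j/\theta^2,$$
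and let $C_j=\frac12\mathbb E\ln\det M_j\ge0$. The quantity $C_j/\kappa$ will play the role of $\dim N_j$.

**Information that must be stored.** Let $(k,v)$ be an edit in the first $j$ batches. Given $s_j$, the later weights are independent of $k$. Hence
$$\mathbb E\,k^\top\Sigma_jk=\frac1m\sum_{r>j}\mathbb E\|(W_r-W_j)k\|^2\le4J\varepsilon^2 ,$$
and so $\mathbb E\,k^\top M_jk\le\mathbb E\|k\|^2+m$.

Conditional entropy is at most cross-entropy. Compare with the law in which $k\sim\mathcal N(0,M_j^{-1})$ and $v\mid k\sim\mathcal N(W_jk,\varepsilon^2I)$. This gives
$$h(k,v\mid s_j)\le\tfrac{d+m}2\ln2\pi-C_j+\tfrac12\mathbb E\|k\|^2+m+m\ln\varepsilon .$$
By the definition of $h_0$, it follows that $I((k,v);s_j)\ge C_j+m\kappa$.

The edits of rounds $i+1,\dots,j$ are independent of each other and of $s_i$. Therefore
$$H(s_j\mid s_i)\ge I(X_{i+1},\dots,X_j;s_j)\ge L_{ij}(C_j+m\kappa). \tag{6}$$

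**Information that can be written.** The matrix $(W_j-W_i)/\delta$ has integer entries. Add independent uniform noise on $[-\frac12,\frac12]$ to each entry. The differential entropy of the result equals the discrete entropy of the matrix.

Apply the Gaussian maximum-entropy bound to each row. Given $s_i$, the average second-moment matrix of the rows of $W_j-W_i$ is at most $\Sigma_i$. Concavity of $\ln\det$ then gives
$$H(W_j\mid s_i)\le\frac m2\,\mathbb E\ln\det\Big[2\pi e\Big(\frac{\Sigma_i}{\delta^2}+\frac I{12}\Big)\Big]\le mC_i+\frac{md}2\ln\Big[2\pi e\Big(\frac{\theta^2}{\delta^2}+\frac1{12}\Big)\Big].$$
The side memory adds at most $\beta\ln2$. Combining this with (6) and dividing by $\kappa$ gives (1) for $c_j=C_j/\kappa$.

Finally, $\operatorname{tr}\Sigma_0\le J\rho^2/m$, so concavity gives $c_0\le d_{\rm eff}$. For equal batches, iterate
$$c_{j-1}\ge\ell\Big(c_j+m-\frac{\sigma_{\rm eff}}{\ell m}\Big).\qquad∎$$

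### C.3. Proof of Theorem 4.3

Constants in this proof may depend on $d,m,T,\Omega$, and in part 2 also on $W_0$.

**Part 1.** We may assume that $\varepsilon$ is positive and smaller than a suitable constant. Put $\xi=\ln\Lambda/\ln(1/\varepsilon)$. We may also assume $\xi\le1$, since otherwise $\varepsilon\ge1/\Lambda$.

Draw the stream uniformly from $\Omega$. The edits are then independent and $h_0=O(1)$. Modify the editor by rounding its weights after each edit to the grid $W_0+\delta\mathbb Z^{m\times d}$, where $\delta=\varepsilon\Lambda^{-T}$. By the Lipschitz condition, the rounded run stays within
$$\delta\sqrt{md}\,(1+\Lambda+\dots+\Lambda^{T-1})\le\varepsilon\sqrt{md}$$
of the original run. Its error is $O(\varepsilon)$ and its distance from $W_0$ is $O(\Lambda)$.

Theorem 4.2 applies with $\kappa=\ln(1/\varepsilon)-O(1)$. It gives $\sigma_{\rm eff}=O(\xi)$ and $d_{\rm eff}\le d+O(\xi)$. Repeating the lower-bound argument of Appendix B.5 with the additive term $\sigma_{\rm eff}$ yields
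$$\tfrac m3e^{\gamma T}\le d+O(\xi).$$
Since $d<\frac m3e^{\gamma T}$, the ratio $\xi$ is bounded below by a positive constant. This is the claim.

**Part 2.** Fix a stream in the generic set of Appendix C.1. Around each of its pairs $(R_t,C_t)$, choose a closed box on which the next elimination step is bounded and Lipschitz for all nearby edits. Take $\Omega$ so small that every reachable pair lies in its box.

Use the editor of Appendix C.1, but store $\eta R_t$ directly. To decode, divide the stored entries by $\eta$ and project the resulting pair onto its box. Each update is then $O(1/\eta)$-Lipschitz on all of $\mathbb R^{m\times d}$. The weights are bounded and the error is $O(\eta)$. Choosing $\eta$ proportional to $\varepsilon$ completes the proof. ∎
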